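# The Range and Cost of Out-of-Domain Generalization in Stochastic Dynamical Systems Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical models for dynamical systems reconstruction (DSR) are trained at a few values of a control parameter and then asked to forecast beyond them, often across a tipping point. Recent work gives architectural reasons why this can fail. It leaves open when a good in-domain fit *forces* a correct forecast if the state is hidden. We answer this question for systems and models that are affine in a parameter acting through noisy channels. Latent dimensions, nonlinearities, sensors and sampling intervals are arbitrary, and the bounds depend on them only through a signal-to-noise ratio $K$. We prove that $J$ equally spaced training values in $[-a,a]$ determine the observed dynamics up to
$$R=\frac{J}{aK}\operatorname{arcosh}\!\big(e^{Ka^2/J}\big),$$
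and that this range is asymptotically sharp. Forecasting a distance $d$ beyond the training domain has minimax sample complexity $\exp((\pi^2/4+o(1))Kd^2)$. If the control parameter is unknown, we show under two nondegeneracy conditions that a well-fitting model must learn features affine in it. Finally, two additional latent units remove the time-discretization error exactly, without weakening these guarantees.

## 1 Introduction

In climate science, ecology and medicine, the regime of a dynamical system (DS) that matters most is often one that has not been observed. Hierarchical DSR models address this by learning a whole family of DS, with shared weights and a low-dimensional feature for each training environment [2, 3]. The learned features often turn out to be linear in the true control parameter. Moving them beyond their training range then gives a zero-shot forecast.

Trede et al. [1] studied why such out-of-domain generalization (OODG) frequently fails. They point to dense feature coupling, entangled scaling of fixed points and Jacobians, and the nonlinear parameter dependence created by time discretization. They propose remedies for the first two problems. For the third they estimate a reliable extrapolation range and ask whether it poses a more fundamental obstacle.

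Removing such mismatches does not yet certify a forecast. Consider $\dot x=p$, $x_0=0$, recorded once at time $T$ through an unknown sensor $h$. This family is affine and its Jacobian does not depend on $p$. Yet the recording $h(pT)$ is an arbitrary function of $p$, so training on one parameter range says nothing about another.

Here we show that process noise changes this, and determine by how much. Once the parameter acts through noisy channels, any model of the same kind that fits well enough in-domain is also correct out-of-domain. We obtain four results:

1. Every such family has an exact discrete-time representation in which the parameter enters a single bias (Theorem 1).
2. The reliable extrapolation range has a closed form. Inside it, an exact fit gives exponentially small error. Outside it, a tipping point can leave no trace in the training distributions (Theorem 2).
3. The number of recordings needed to reach a given distance has an exact exponent, with a lower bound that holds for all learning algorithms (Theorem 3).
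4. Without parameter labels, the fit itself forces the features to be affine in the control parameter (Theorem 4).

None of these results assumes that the sensor is invertible or generic, or that the model has the correct latent dimension.

## 2 Related Work

**Extrapolating across bifurcations.** Reconstruction of bifurcation diagrams from unlabeled time series goes back to Tokunaga et al. [5]. Recent methods cross bifurcations using hierarchical models [1, 2] or affine combinations of reservoir computers [6]. Both [1] and [6] encounter a discretization error of order $\Delta t^2$. Göring et al. [4] prove limits on generalization to unseen basins of attraction. These works do not bound out-of-domain error by in-domain error for hidden-state models.

**Identifiability of features.** Affine relations between learned contexts and physical parameters are known when the target function or vector field is observed directly [3, 7, 8]. Ye et al. [9] treat latent dynamics, assuming an invertible emission map and a conditionally Gaussian environment variable. Theorem 4 allows recordings from which the latent state cannot be recovered.

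**Analytic continuation and potential theory.** Stable extrapolation of analytic and entire functions is studied in [10, 11], and complex analysis gives sharp sample complexities in population recovery [12]. Our reduction to a Gaussian experiment uses Girsanov's theorem and a classical padding argument, which also appears in differential privacy [14]. The proofs further draw on quadrature domains [15, 16], the link between obstacle problems and weighted $\bar\partial$-estimates [17, 18], Royden's construction of a Riemann surface from a function algebra [20], and a theorem of Pólya [21]. These tools are established. To our knowledge, the thresholds in Theorems 2 and 3 and the rigidity in Theorem 4 are new.

## 3 Background and problem setup

### 3.1 Target families

We add process noise to the affine families of [1]:
$$d\mathbf x_t=\big(\mathbf f_0(\mathbf x_t)+p\,\mathbf f_1(\mathbf x_t)\big)\,dt+\boldsymbol\sigma(\mathbf x_t)\,d\mathbf W_t,\qquad \mathbf f_1=\boldsymbol\sigma\mathbf c,\quad \|\mathbf c(\mathbf x)\|^2\le\kappa. \tag{1}$$
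Here $\mathbf x_t\in\mathbb R^n$ and $p\in\mathbb R$. The coefficients are locally Lipschitz, and solutions are assumed not to explode. The condition on $\mathbf f_1$ says that the parameter pushes only in directions that also receive noise. The matrix $\boldsymbol\sigma$ may be degenerate.

For the Selkov oscillator with isotropic noise of strength $\sigma$, one has $\kappa=1/\sigma^2$. For Lorenz-96, $\kappa=n/\sigma^2$. Lorenz-63 is covered if its parameter fluctuates, or if $\mathbf f_1$ is cut off outside a bounded region.

### 3.2 Hierarchical DSR with process noise

A model with scalar feature $l$ either has the form (1), in any latent dimension, or is a recurrence with time step $\Delta t$,
$$\mathbf z_{t+1}=\mathbf g_0(\mathbf z_t)+l\,\mathbf g_1(\mathbf z_t)+\boldsymbol\Sigma(\mathbf z_t)\boldsymbol\xi_{t+1},\qquad \mathbf g_1=\boldsymbol\Sigma\mathbf c,\quad\|\mathbf c(\mathbf z)\|^2\le\kappa\Delta t. \tag{2}$$
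The $\boldsymbol\xi_t$ are independent standard Gaussian vectors, and the coefficients need only be measurable. This includes the single-layer RNNs and Neural ODEs analyzed in [1], with bounded activations and isotropic noise.

### 3.3 Recordings and training error

As in the experiments of [1], the initial state is drawn from a distribution that does not depend on the parameter. A *recording* is a vector-valued measurable function of the path on $[0,T]$ and of independent observation noise. An example is a noisy scalar time series at any sampling rate. We write $P_p$ for its law under the true system and $Q_l$ for its law under the model.

**Definition 1 (Signal-to-noise class).** $\mathcal C_K$ is the set of all families of recording laws generated by (1) or (2) with $\kappa T\le K$.

For families in $\mathcal C_K$, the Kullback–Leibler (KL) divergence between parameter values at distance $d$ is at most $Kd^2/2$.

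We measure error in total variation, $\|P-Q\|=\sup_E|P(E)-Q(E)|$. Until Section 4.4 the training values $p_1,\dots,p_J$ are known and $l=p$. The *in-domain error* is
$$\varepsilon=\max_j\|P_{p_j}-Q_{p_j}\|.$$
Except in Section 4.3, the training values are equally spaced:
$$p_j=-a+2aj/J,\qquad j=1,\dots,J. \tag{3}$$

## 4 Analysis of noisy affine hierarchical models

### 4.1 An exact discrete-time normal form

Let $\gamma_K$ be the density of $\mathcal N(0,1/K)$. The first result says that a recording depends on $p$ only through one noisy reading of $p$.

**Theorem 1 (One noisy bias suffices).**

*(i) A family $(P_p)$ belongs to $\mathcal C_K$ if and only if there is a Markov kernel $\mathsf M$, independent of $p$, with*
$$P_p(E)=\int\mathsf M(s,E)\,\gamma_K(s-p)\,ds. \tag{4}$$

*(ii) For every system (1) and every $\Delta t>0$, there is a model (2) with $n+2$ latent units, the same $\kappa$, and $\mathbf g_1$ a constant coordinate vector, with the following property. At $l=p$, a fixed readout of its state has exactly the law of $(\mathbf x_{t\Delta t})_{t\ge0}$, for every $p\in\mathbb R$.*

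*Proof sketch (Full proof in Appx. A.1.)* The likelihood ratio of a path is $\exp(pA-p^2B/2)$ with $B\le K$. Adding independent Gaussian noise of variance $K-B$ to $A$ produces an exactly Gaussian sufficient statistic. For (ii), apply this to each time step.

**Corollary 1.1 (In-domain fit implies out-of-domain fit).** *(Proof in Appx. A.2.) For $P,Q\in\mathcal C_K$ and $|p|\le r$,*
$$\|P_p-Q_p\|\le\Big(\frac{e(r+a)}{a}\Big)^{J}\varepsilon+\frac{\big((r+a)\sqrt K\big)^J}{\sqrt{J!}}.$$
*For fixed $K,a,r$, an in-domain error of at most $\varepsilon$ at $J=\lceil3\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ values gives out-of-domain error at most $\varepsilon^{1-o(1)}$ as $\varepsilon\to0$.*

Bifurcations between the training domain and $p$ play no role in this bound. In a noisy system, one standard notion of bifurcation is a change in the shape of the stationary density [22]. This shape is predicted as well.

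**Corollary 1.2 (Topological OODG).** *(Proof in Appx. A.2.) Suppose that the recordings of system and model end with an $m$-dimensional observation with additive noise $\mathcal N(0,\varsigma^2I)$. Suppose that, at the target $p$, the laws of this observation are within $\delta$ of stationary observation laws with densities $\varrho$ and $\hat\varrho$. Then, for every level $v$,*
$$\{\varrho>v+\eta\}\subset\{\hat\varrho>v\}\subset\{\varrho>v-\eta\},\qquad \eta=C_{m,\varsigma}\big(\|P_p-Q_p\|+2\delta\big)^{1/(m+1)}.$$

Thus every component or hole of the superlevel sets that persists over a range $2\eta$ of levels is shared by system and model. Examples are a second attractor and the ring formed by a new limit cycle.

**Solution: Noisy feature input.** Theorem 1(ii) shows how to avoid the truncation error of [1, Theorem 2]. Write $l+(\kappa\Delta t)^{-1/2}\xi_t$ into one latent unit, and let the rest of the network depend on that unit arbitrarily. The resulting coupling has rank one and a single nonzero entry. A noise-free copy of $l$ would also remove the truncation error, but it would allow every parameter dependence and so lose all guarantees. The noisy copy keeps the model in $\mathcal C_K$.

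### 4.2 The reliable extrapolation range

Even a perfect fit at $J$ values constrains the model only up to some distance. We now find this distance. Put
$$b=\frac{J}{aK},\qquad R=b\operatorname{arcosh}\big(e^{a/b}\big), \tag{5}$$
and, for $a<p<R$,
$$u(p)=\frac12\int_p^R\Big(b\log\frac{\sinh\frac{s+a}{2b}}{\sinh\frac{s-a}{2b}}-s\Big)\,ds. \tag{6}$$

**Theorem 2 (Sharp extrapolation range).**

*(i) If $a<p<R$, then $u(p)>0$, and all $P,Q\in\mathcal C_K$ satisfy*
$$\|P_p-Q_p\|\le e^{-Ku(p)}+(2eR/a)^J\varepsilon.$$

*(ii) Fix $a$, $b$ and $p>R$, and let $J=abK\to\infty$. There are $P,Q\in\mathcal C_K$ with $\varepsilon=0$, and an event $E$, such that*
$$P_p(E)\to1\qquad\text{and}\qquad\sup_{s\in\mathbb R}Q_s(E)\to0.$$

In (ii), think of $E$ as tipping. The two systems have identical training distributions, and neither is likely to tip during training. At $p$, one tips with probability tending to one and the other with probability tending to zero. No amount of data at the training values separates them.

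*Proof sketch (Full proof in Appx. A.3 and A.4.)* By (4), the error in any event probability is an entire function of the parameter, bounded by $e^{K(\operatorname{Im}p)^2/2}$. Each training value is a zero of this function and suppresses it over an area $2\pi/K$ of the complex plane. These areas merge into an explicit domain that meets the real axis in $(-R,R)$. The maximum principle on this domain gives (i). Outside it, a $\bar\partial$-estimate corrects a narrow peak at $p$ so that it vanishes at every training value.

The inequalities $\sqrt{2v}\le\operatorname{arcosh}(e^v)\le v+\sqrt{2v}$ give
$$\sqrt{2J/K}\le R\le a+\sqrt{2J/K}.$$
For a narrow training domain the threshold is therefore $Kp^2/2\approx J$. Each training environment extends the range by one nat of KL divergence.

### 4.3 The cost of extrapolation

Environments may be plentiful while recordings are scarce. Suppose that the whole half-line $p\le0$ is available for training and that the target is $d>0$.

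**Theorem 3 (Sharp accuracy and sample complexity).** *Fix $d>0$, put $\beta^*=\pi^2d^2/8$, and let $K\to\infty$.*

*(i) If $\beta>\beta^*$, there are $c>0$ and $O(K)$ training values in a fixed bounded part of $(-\infty,0]$ with the following property. All $P,Q\in\mathcal C_K$ with $\varepsilon\le e^{-\beta K}$ satisfy $\|P_p-Q_p\|\le e^{-cK}$ for $0\le p\le d$.*

*(ii) If $0<\beta<\beta^*$, there are $P,Q\in\mathcal C_K$ with $\sup_{p\le0}\|P_p-Q_p\|\le e^{-\beta K}$ and $\|P_d-Q_d\|\to1$.*

*(iii) Fix $0<\eta<1/2$. A learner knows $K$, adaptively chooses $N$ parameter values in $(-\infty,0]$, and receives a fresh recording at each. For every given event $E$ and every $P\in\mathcal C_K$, it must estimate $P_d(E)$ to within $\eta$ with probability at least $2/3$. The least $N$ for which this is possible is*
$$N=\exp\Big(\big(\tfrac{\pi^2}{4}+o(1)\big)Kd^2\Big).$$

*Proof sketch (Full proof in Appx. A.5.)* The logarithm of the error, divided by $K$, is subharmonic. It lies below $(\operatorname{Im}p)^2/2$ everywhere and below $-\beta$ on the training half-line. The conformal map $\theta\mapsto1-\theta\cot\theta$ solves this obstacle problem, and the free boundary crosses the real axis at $\frac2\pi\sqrt{2\beta}$.

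In terms of the KL bound $D=Kd^2/2$, the cost is $N=e^{(\pi^2/2+o(1))D}$. For comparison, importance sampling with a known likelihood ratio needs about $e^D$ samples [13]. Not knowing the equations or the hidden state thus multiplies the exponent by $\pi^2/2$, whatever the dimension of the system.

### 4.4 Affine features without parameter labels

In hierarchical training the $p_j$ are usually unknown, and the features $l_j$ are free variables. A model could then conceivably fit with features that are a nonlinear function of $p$. Two conditions on the true family rule this out:

- **(A1)** Different real parameter values give different recording laws.
- **(A2)** The response does not saturate: for some event $E$, the probability $P_p(E)$ has no limit as $p\to+\infty$.

Condition (A2) holds whenever strong forcing drives the recording out of every bounded set with probability tending to one. In that case, take for $E$ a union of suitably spaced shells.

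**Theorem 4 (Learned features are affine).** *Let $P\in\mathcal C_K$ satisfy (A1) and (A2), and let $K'<\infty$.*

*(i) Suppose that $Q\in\mathcal C_{K'}$, and that each $p$ in some interval has a feature $l$ with $Q_l=P_p$. Then there are real $\alpha_0$ and $\alpha_1\ne0$ with $Q_{\alpha_0+\alpha_1p}=P_p$ for all $p\in\mathbb R$.*

*(ii) For all $a,M,r,\eta>0$, there are $J_0$ and $\varepsilon_0>0$ with the following property. Let $J\ge J_0$, $Q\in\mathcal C_{K'}$ and $l_1,\dots,l_J\in[-M,M]$ satisfy $\|Q_{l_j}-P_{p_j}\|\le\varepsilon_0$ for all $j$. Then, for some $\alpha_0$ and $\alpha_1\neq0$,*
$$\max_j|l_j-\alpha_0-\alpha_1p_j|\le\eta,\qquad\sup_{|p|\le r}\|Q_{\alpha_0+\alpha_1p}-P_p\|\le\eta.$$

The thresholds $J_0$ and $\varepsilon_0$ do not depend on the architecture or latent dimension of the model.

*Proof sketch (Full proof in Appx. A.6.)* System and model are two entire parameterizations of one complex curve, so both factor through its universal cover. By (A2), some coordinate of this curve has positive order of growth. Pólya's theorem then makes both parameterizations polynomial, and the Gaussian growth bound forces degree one. Compactness gives (ii).

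Neither condition can be dropped. For (A2), record one bit with success probability $\Phi(p)$, where $\Phi$ is the normal distribution function. The model $\frac12(\Phi(l)+\Phi(2l))$ fits with nonlinear features. For (A1), record $(p+\xi_1)^2+\xi_2^2$. The model $(l+\xi_1)^2+(1+\xi_2)^2$ fits for $p\ge1$ with $l=\sqrt{p^2-1}$.

## 5 Conclusions

For noisy affine families, a sufficiently accurate in-domain fit implies OODG. The number of environments sets the range through (5), and the number of recordings sets it through Theorem 3. Both laws are asymptotically sharp and hold for hidden states of any dimension. Time discretization is no fundamental obstacle. The often observed linear relation between features and control parameters is forced under (A1) and (A2).

**Limitations.** We treat one control parameter, and we require a shared initial distribution and noise along $\mathbf f_1$. The guarantees concern recordings, and do not assert topological equivalence of the hidden noise-free vector fields. The lower bounds are worst-case and use specially constructed sensors. Particular systems, such as fully observed ones, can be much easier, and Theorem 3 shows that cheap extrapolation at weak noise must rely on such additional structure. The normal form uses measurable maps, which a finite network would only approximate. Theorem 4(ii) gives no explicit thresholds, and we do not analyze optimization.

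## A Proofs

Throughout, $w=s+iy$ denotes a complex parameter, $\partial=\frac12(\partial_s-i\partial_y)$, and $dA$ is area measure.

### A.1 Proof of Theorem 1

*Proof.* (i) Run the system at $p=0$, let $Y$ be its recording, and put
$$A=\int_0^T\mathbf c(\mathbf x_t)\cdot d\mathbf W_t,\qquad B=\int_0^T\|\mathbf c(\mathbf x_t)\|^2dt\le K.$$
For (2), use $A=\sum_t\mathbf c(\mathbf z_t)\cdot\boldsymbol\xi_{t+1}$ and $B=\sum_t\|\mathbf c(\mathbf z_t)\|^2$. Since $B$ is bounded, Girsanov's theorem gives
$$P_p(E)=\mathbb E\big[1_{Y\in E}\,e^{pA-p^2B/2}\big].$$
In discrete time the exponential is simply a product of Gaussian density ratios.

Let $\xi$ be an independent standard normal variable and set $U=(A+\sqrt{K-B}\,\xi)/K$. Integrating out $\xi$ shows that
$$P_p(E)=\mathbb E\big[1_{Y\in E}\,e^{pKU-p^2K/2}\big].$$
Taking $E$ to be the whole space identifies the moment generating function of $U$, so $U$ has density $\gamma_K$. Let $\mathsf M(s,\cdot)$ be the conditional law of $Y$ given $U=s$. Since $\gamma_K(s)e^{pKs-p^2K/2}=\gamma_K(s-p)$, we obtain (4).

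Conversely, take $dx=p\,dt+\kappa^{-1/2}dW$ with $x_0=0$ and $\kappa T=K$. Then $x_T/T\sim\mathcal N(p,1/K)$, and drawing the recording from $\mathsf M(x_T/T,\cdot)$ realizes (4).

(ii) Apply the construction with $T=\Delta t$, initial state $\mathbf x$ and $Y=\mathbf x_{\Delta t}$. The joint law of $(U,Y)$ is measurable in $\mathbf x$, so it has a disintegration $\mathsf M(\mathbf x,s;\cdot)$ that is measurable in $(\mathbf x,s)$. Choose a measurable $\Gamma$ such that $\Gamma(\mathbf x,s,\xi')$ has this law for standard normal $\xi'$. Modify it on a null set of the last argument so that $\Gamma(\mathbf x,s,0)=\mathbf x$. Define
$$\mathbf z_0=(\mathbf x_0,0,0),\qquad\mathbf z_{t+1}=\big(\Gamma(\mathbf z_t),\ l+(\kappa\Delta t)^{-1/2}\xi_{t+1},\ \xi'_{t+1}\big).$$
This has the form (2). By (4), the readout $\Gamma(\mathbf z_t)$ is a Markov chain that starts at $\mathbf x_0$ and has the time-$\Delta t$ transition kernel of (1) at $p=l$. $\square$

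### A.2 Proofs of Corollaries 1.1 and 1.2

We first record two estimates used repeatedly. For $P,Q\in\mathcal C_K$ and an event $E$, put $G(s)=P_s(E)-Q_s(E)$. By (4), $G=F*\gamma_K$ with $|F|\le1$. Hence $G$ is entire, and
$$|G(s+iy)|\le e^{Ky^2/2},\qquad|G^{(k)}(s)|\le K^{k/2}\sqrt{k!}. \tag{7}$$
The first bound uses $|\gamma_K(s+iy)|=\gamma_K(s)e^{Ky^2/2}$. The second uses Cauchy–Schwarz and the norm $\sqrt{k!}$ of the $k$-th Hermite polynomial. Both also hold for $P_s(E)$ and $Q_s(E)$ separately.

Next, let $L$ be the polynomial of degree less than $J$ that interpolates $G$ at the nodes (3). If $|w-p_j|\le\ell$ for all $j$, Lagrange's formula gives
$$|L(w)|\le\varepsilon\sum_{j=1}^J\frac{(\ell J/2a)^{J-1}}{(j-1)!\,(J-j)!}=\varepsilon\frac{(\ell J/a)^{J-1}}{(J-1)!}\le\varepsilon\,e^J(\ell/a)^{J-1}. \tag{8}$$

*Proof of Corollary 1.1.* The interpolation remainder satisfies $|G(p)-L(p)|\le(r+a)^J\sup_{\mathbb R}|G^{(J)}|/J!$. Apply (7) and (8) with $\ell=r+a$, and take the supremum over $E$. For the stated $J$ and small $\varepsilon$, we have $1/\sqrt{J!}\le\varepsilon$ and $C^J=\varepsilon^{-o(1)}$ for every fixed $C\ge 1$. $\square$

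*Proof of Corollary 1.2.* Both densities are convolutions of a probability measure with $\mathcal N(0,\varsigma^2I)$. Their Lipschitz constants are therefore bounded in terms of $m$ and $\varsigma$, which gives $\|\varrho-\hat\varrho\|_1\ge c_{m,\varsigma}\|\varrho-\hat\varrho\|_\infty^{m+1}$. The left side is at most $2(\|P_p-Q_p\|+2\delta)$. Thus $\|\varrho-\hat\varrho\|_\infty\le\eta$, and the inclusions follow. $\square$

### A.3 Constructing hidden tipping points

Both lower bounds rest on the following lemma.

**Lemma 1.** *Fix a disc $\mathbb D=\{|w-p|<\delta\}$ with $p$ real, and fix $y_0\ge\delta$. For each large $K$, let $\Psi_K$ be subharmonic on $\mathbb C$ and even in $y$. Assume that $\Psi_K\le y^2/2$, with equality on $\mathbb D$ and on $\{|y|\ge y_0\}$. Then there are $P,Q\in\mathcal C_K$ with one-bit recordings such that, as $K\to\infty$,*
$$P_p(1)\to1,\qquad 1/K\le Q_s(1)=o(1)\quad\text{uniformly in }s\in\mathbb R.$$
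*Moreover, for large $K$, the entire extension of $G(s)=P_s(1)-Q_s(1)$ satisfies*
$$\int_{\mathbb C\setminus\mathbb D}|G|^2e^{-2K\Psi_K}\,dA\le1. \tag{9}$$

We use two classical facts.

*Hörmander's estimate.* Let $\varphi$ be subharmonic on $\mathbb C$, let $g\in C_c^\infty(\mathbb C)$, and suppose that $\Delta\varphi\ge\lambda>0$ near the support of $g$. Then $\bar\partial v=g$ has a solution with
$$\int|v|^2e^{-\varphi}\,dA\le\frac8\lambda\int|g|^2e^{-\varphi}\,dA.$$
For smooth, strictly subharmonic weights this follows from [18, Lemma 4.4.1]. In general, approximate $\varphi$ from above by radial mollifications plus $\tau|w|^2$, and take a weak limit as $\tau\downarrow0$.

*The Segal–Bargmann theorem* [19, §6]. The map $F\mapsto F*\gamma_K$ is an isometry from $L^2(\mathbb R)$ onto the space of entire functions with finite squared norm $\sqrt{K/\pi}\int|G|^2e^{-Ky^2}dA$. Plancherel's theorem on horizontal lines also gives
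$$\sqrt{K/\pi}\int|F*\gamma_K|^2y^2e^{-Ky^2}dA=\frac1{2\pi}\int|\hat F(\xi)|^2\Big(\frac{\xi^2}{K^2}+\frac1{2K}\Big)d\xi\ge\frac{\|F'\|_2^2}{K^2}. \tag{10}$$

*Proof of Lemma 1.* Let $K\ge4$ and $\tau=K^{-1/2}$. We start from the peak
$$F_0(s)=\exp\Big(-\frac{\tau K(s-p)^2}{2(1-\tau)}\Big),\qquad G_0(w)=(F_0*\gamma_K)(w)=\sqrt{1-\tau}\;e^{-\tau K(w-p)^2/2}.$$
It satisfies $G_0(p)\to1$ and
$$|G_0(w)|^2e^{-Ky^2}\le e^{-\sqrt K|w-p|^2}. \tag{11}$$

Fix a cutoff $\chi\in C_c^\infty(\mathbb D)$ that is radial about $p$, takes values in $[0,1]$, and equals $1$ on $|w-p|\le\delta/2$. Put
$$\varphi=2K\Psi_K-\tfrac K2(|y|-y_0)_+^2.$$
This weight is subharmonic, because $\Delta\Psi_K=1$ on $|y|>y_0$. On $\mathbb D$ it equals $Ky^2$. By Hörmander's estimate and (11), there is $v$ with
$$\bar\partial v=G_0\,\bar\partial\chi,\qquad\int|v|^2e^{-\varphi}dA\le Ce^{-c\sqrt K}. \tag{12}$$
Here and below, $c,C>0$ depend only on $\delta$ and $y_0$. Replacing $v(w)$ by $\frac12\big(v(w)+\overline{v(\bar w)}\big)$ preserves (12) and makes $v$ real on $\mathbb R$.

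The function $G_1=(\chi-1)G_0-v$ is entire and real on $\mathbb R$. Since $(1+y^2)e^{-Ky^2}\le Ce^{-\varphi}$, estimates (11) and (12) give
$$\int|G_1|^2(1+y^2)e^{-Ky^2}dA\le Ce^{-c\sqrt K}.$$
Hence $G_1=F_1*\gamma_K$ for a real $F_1\in L^2(\mathbb R)$. By the isometry and (10),
$$\|F_1\|_\infty^2\le\|F_1\|_2^2+\|F_1'\|_2^2\le CK^{5/2}e^{-c\sqrt K}\to0.$$

Set $F=(F_0+F_1)/(1+\|F_1\|_\infty)$. Then $|F|\le1$, its negative part $F^-$ tends uniformly to zero, and $(F*\gamma_K)(p)\to1$. Define
$$P_s(1)=\tfrac1K+(1-\tfrac1K)(F^+*\gamma_K)(s),\qquad Q_s(1)=\tfrac1K+(1-\tfrac1K)(F^-*\gamma_K)(s).$$
These families lie in $\mathcal C_K$ by Theorem 1(i) and have the stated limits. Outside $\mathbb D$ we have $|G|\le|G_0+G_1|=|v|$. Since $e^{-2K\Psi_K}\le e^{-\varphi}$, estimate (12) implies (9). $\square$

The bit may be used to select between any two parameter-independent regimes, such as a fixed point and a limit cycle. Appending a time series from the selected regime to the recording leaves all total variation and KL distances unchanged.

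### A.4 Proof of Theorem 2

*Proof.* **The domain.** Put $q=e^{a/b}$ and
$$\Omega=\{w:\ |y|<\pi b/2,\ \cosh(s/b)<q\cos(y/b)\}.$$
This set is convex, being a sublevel set of $\log\cosh(s/b)-\log\cos(y/b)$. It meets the real axis in $(-R,R)\supset[-a,a]$. It lies in $\{|w|<R\}$, because
$$\cosh(|w|/b)\le\cosh(s/b)\cosh(y/b)\le\cosh(s/b)/\cos(y/b).$$

The map $X=e^{w/b}$ sends $\Omega$ conformally onto the disc $|X-q|^2<q^2-1$. On the boundary circle, $\bar X=(qX-1)/(X-q)$. With the principal logarithm, define
$$S(w)=b\log\frac{qX-1}{X-q}=b\log\frac{\sinh\frac{w+a}{2b}}{\sinh\frac{w-a}{2b}}.$$
Then $S$ is holomorphic on $\bar\Omega\setminus[-a,a]$ and equals $\bar w$ on $\partial\Omega$. On $(-a,a)$, its imaginary part tends to $-\pi b$ from above and to $\pi b$ from below.

Let $h$ be holomorphic near $\bar\Omega$. Green's formula, followed by shrinking the contour onto $[-a,a]$, gives
$$\int_\Omega h\,dA=\frac1{2i}\oint_{\partial\Omega}hS\,dw=\pi b\int_{-a}^ah(s)\,ds. \tag{13}$$

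**The potential.** Define on $\mathbb C$
$$u(w)=\frac1{2\pi}\int_\Omega\log|w-\zeta|\,dA(\zeta)-\frac b2\int_{-a}^a\log|w-t|\,dt.$$
This function is continuous, even in $y$, and $C^1$ off $[-a,a]$. Its Laplacian is area measure on $\Omega$ minus $\pi b$ times length measure on $[-a,a]$. Applying (13) to a branch of $\log(w-\cdot)$ shows that $u=0$ outside $\Omega$.

The function $4\partial u-\bar w+S$ is holomorphic on $\Omega\setminus[-a,a]$ and vanishes continuously on $\partial\Omega$. It therefore vanishes identically, so
$$2u_s=s-\operatorname{Re}S,\qquad2u_y=y+\operatorname{Im}S.$$
The first identity shows that $u$ agrees with (6). Since $S$ is decreasing on $(a,\infty)$ and $S(R)=R$, we get $u>0$ on $(a,R)$. On the upper half of $\Omega$, the function $y+\operatorname{Im}S$ is bounded and harmonic, with boundary values $0$ or $-\pi b$. Thus $u_y\le0$ there, and consequently $u\ge0$ everywhere.

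**Proof of (i).** Take $G$ and $L$ as in Appx. A.2. By (8) with $\ell=2R$, we have $|L|\le\Lambda\varepsilon$ on $\bar\Omega$, where $\Lambda=\frac12(2eR/a)^J$. So $\tilde G=G-L$ vanishes at every $p_j$, and $|\tilde G|\le(1+\Lambda\varepsilon)e^{Ky^2/2}$ on $\partial\Omega$.

Let $g$ be the positive Green function of $\Omega$, with singularity $-\log|w-t|$. The function
$$h_0(w)=\frac{y^2}2-u(w)+\frac b2\int_{-a}^ag(w,t)\,dt$$
is harmonic in $\Omega$, with boundary values $y^2/2$. The function $\log|\tilde G|+\sum_jg(\cdot,p_j)$ is subharmonic, so it is at most $\log(1+\Lambda\varepsilon)+Kh_0$. At $p$ this reads
$$\log|\tilde G(p)|\le\log(1+\Lambda\varepsilon)-Ku(p)+\frac J{2a}\int_{-a}^ag(p,t)\,dt-\sum_jg(p,p_j).$$
In the coordinate $X$, the points $t$ and $p$ lie on one diameter of a disc. Hence $g(p,t)$ increases with $t$ for $t<p$. The $p_j$ are the right endpoints of $J$ equal cells, so the sum is at least the integral term. Therefore
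$$|G(p)|\le(1+\Lambda\varepsilon)e^{-Ku(p)}+\Lambda\varepsilon\le e^{-Ku(p)}+2\Lambda\varepsilon.$$
Taking the supremum over events proves (i).

**Proof of (ii).** Choose a disc $\mathbb D$ about $p$ whose closure misses $\bar\Omega$. Choose a smooth, compactly supported $\chi_1$ with values in $[0,1]$ that is even in $y$, equals $1$ near $\bar\Omega$, and vanishes on $\mathbb D$. Put
$$V_K(w)=\frac1K\sum_j\log|w-p_j|-\frac b2\int_{-a}^a\log|w-t|\,dt.$$
Since $1/K=(b/2)(2a/J)$, the first term is a Riemann sum for the second. So $V_K\to0$ in $C^2$ on compact sets disjoint from $[-a,a]$.

Let $\nu_K$ be the supremum of $\max(V_K,0)$ on the support of $\chi_1$. Then $\nu_K\to0$. To see this, bound $\log|w-t|$ above by $\log(|w-t|+\tau)$, whose Riemann sums converge uniformly in $w$, and let $\tau\downarrow0$.

Now set
$$\Psi_K=\frac{y^2}2-u+\chi_1(V_K-\nu_K).$$
We have $\Psi_K\le y^2/2$, with equality on $\mathbb D$ and outside a fixed compact set. On a fixed neighborhood of $\bar\Omega$,
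$$\Delta\Psi_K=1_{\mathbb C\setminus\Omega}+\frac{2\pi}K\sum_j\delta_{p_j}\ge0.$$
Elsewhere $\Delta\Psi_K=1+o(1)$ uniformly. Thus Lemma 1 applies for large $K$.

Near $p_j$, the weight $e^{-2K\Psi_K}$ is comparable to $|w-p_j|^{-2}$, which is not integrable. So (9) forces $G(p_j)=0$. The recordings are single bits, and hence $P_{p_j}=Q_{p_j}$. $\square$

### A.5 Proof of Theorem 3

*Proof.* For $\rho>0$, put $\beta_\rho=\pi^2\rho^2/8$. On the strip $\mathbb S=\{0\le\operatorname{Re}\theta\le\pi/2\}$, define
$$w(\theta)=\rho(1-\theta\cot\theta),\qquad\Xi(\theta)=\frac{\pi\rho^2}4\Big(\theta-\frac\pi2+\cot\theta-\theta\cot^2\theta\Big).$$
The singularities at $0$ are removable. Since $\cot\theta\to\mp i$ exponentially fast as $\operatorname{Im}\theta\to\pm\infty$, the functions $\operatorname{Im}w$, $w'$ and $\operatorname{Re}\Xi$ are bounded on $\mathbb S$, and $w$ is proper. Direct calculation gives
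$$w'=\rho(\theta\csc^2\theta-\cot\theta),\qquad\Xi'=\tfrac{\pi\rho}2\cot\theta\cdot w'. \tag{14}$$
On the two edges of the strip,
$$\begin{aligned}\theta&=it:& w&=\rho(1-t\coth t)\le0,&\operatorname{Re}\Xi&=-\beta_\rho,\\ \theta&=\tfrac\pi2+it:&w&=\rho\big(1-t\tanh t+\tfrac{i\pi}2\tanh t\big),&\operatorname{Re}\Xi&=y^2/2.\end{aligned} \tag{15}$$
As real $\theta$ runs from $0$ to $\pi/2$, $w$ increases strictly from $0$ to $\rho$, and $\Xi$ increases strictly from $-\beta_\rho$ to $0$.

**Proof of (i).** Choose $\rho>d$ with $\beta_\rho<\beta$. Choose $c>0$ such that $\Xi\le-2c$ at the real points of $\mathbb S$ with $w\le d$.

Suppose first that $G$ satisfies (7) and that $|G|\le e^{-\beta_\rho K}$ on $[-A,0]$. The function
$$K^{-1}\log|G(w(\theta))|-\operatorname{Re}\Xi(\theta)$$
is subharmonic and bounded above on $\mathbb S$. By (7) and (15), it is nonpositive on the boundary, except on the part of the left edge where $w<-A$. There it is at most $\beta_\rho$.

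Seen from real $\theta$, the harmonic measure of this exceptional part tends uniformly to zero as $A\to\infty$. Fix $A$, independently of $K$, so that it is at most $c/\beta_\rho$. The maximum principle then gives $|G|\le e^{-cK}$ on $[0,d]$.

Now train at the $J=\lceil CK\rceil$ Chebyshev nodes of $[-A,0]$, whose Lebesgue constant is $O(\log J)$. By (7), the interpolation remainder on this interval is at most $(eA^2K/J)^{J/2}$. For a large fixed $C$, this is at most $e^{-\beta K}$. So a bound $e^{-\beta K}$ at the nodes implies $|G|\le O(\log K)e^{-\beta K}\le e^{-\beta_\rho K}$ on $[-A,0]$ for large $K$. This proves (i), separately for each event.

**Proof of (ii).** Choose $\rho<d$ with $\beta_\rho>\beta$. We construct a weight for Lemma 1.

The bounded harmonic function $\operatorname{Re}w'$ vanishes on the left edge and equals $\frac{\pi\rho}2\cosh^{-2}t$ on the right edge. It is therefore positive inside $\mathbb S$. Integrating $w'$ along segments shows that an interior point shares its image with no other point of $\mathbb S$. Together with properness, this shows that $w$ maps the open strip conformally onto $\Omega'\setminus(-\infty,0]$. Here $\Omega'$ is the region to the left of the curve in the second line of (15). The upper half of the strip maps to the upper half of this region.

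Define $\Psi=\operatorname{Re}\Xi$ on $\bar\Omega'$ and $\Psi=y^2/2$ elsewhere. By (15), $\Psi$ is continuous. By (14), $2\partial\Psi=\frac{\pi\rho}2\cot\theta$ in the slit region. On $\partial\Omega'$ this equals $-iy=2\partial(y^2/2)$. So $\Psi$ is $C^1$ across $\partial\Omega'$ and is subharmonic off the slit. The minimum principle gives $\Psi\ge-\beta_\rho$, with equality on the slit. The sub-mean inequality therefore holds on the slit too, and $\Psi$ is subharmonic on $\mathbb C$.

To check that $\Psi\le y^2/2$, put $\zeta=\pi/2-\theta$. Then
$$\partial_y\Big(\frac{y^2}2-\Psi\Big)=\rho\operatorname{Im}(\zeta\tan\zeta)=\rho\sum_{k\ge1}\operatorname{Im}\frac{2\zeta^2}{(k-\frac12)^2\pi^2-\zeta^2}.$$
In the upper half of the strip, $\operatorname{Im}\zeta^2<0$, so every term is negative. Thus $y^2/2-\Psi$ decreases along upward vertical segments to its boundary value $0$. By symmetry it is nonnegative everywhere.

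Apply Lemma 1 with $\Psi_K=\Psi$ and a small disc about $d$. The gradient of $\Psi$ is bounded in the slit region away from $w=0$, so $\Psi$ is uniformly continuous near the slit. Fix $\beta<\beta'<\beta_\rho$. Choose $r>0$ such that the $r$-neighborhood of the slit misses the disc and has $\Psi\le-\beta'$. For $s\le0$, the mean value inequality and (9) give
$$|G(s)|^2\le\frac1{\pi r^2}\int_{|w-s|<r}|G|^2dA\le\frac{e^{-2\beta'K}}{\pi r^2}\le e^{-2\beta K}$$
for large $K$. This proves (ii).

**Proof of (iii).** For the upper bound, fix $\beta>\beta^*$ and take $\lceil Ke^{2\beta K}\rceil$ recordings at each node from (i). By Hoeffding's inequality, all empirical frequencies of $E$ are within $\frac12e^{-\beta K}$ of the truth with probability tending to one. Choose any $Q\in\mathcal C_K$ that matches these frequencies to the same accuracy; the true family is one such choice. Report $Q_d(E)$. By (i), the error is at most $e^{-cK}$. Hence $N\le O(K^2)e^{2\beta K}$.

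For the lower bound, fix $0<\beta<\beta^*$ and use the pair from (ii). For $s\le0$ and large $K$,
$$\mathrm{KL}(P_s\,\|\,Q_s)\le\frac{G(s)^2}{Q_s(1)(1-Q_s(1))}\le2Ke^{-2\beta K}.$$
By the chain rule, the two transcripts of any adaptive learner have KL divergence at most $2NKe^{-2\beta K}$. If $N\le K^{-2}e^{2\beta K}$, Pinsker's inequality shows that their total variation distance tends to zero. But $P_d(1)-Q_d(1)\to1>2\eta$, so the learner cannot succeed with probability $2/3$ on both. Letting $\beta\to\beta^*$ in the two bounds finishes the proof. $\square$

### A.6 Proof of Theorem 4

**Lemma 2.** *Let $(G_i,H_i)_{i\in I}$ be pairs of entire functions that are real on $\mathbb R$ and bounded in modulus by $e^{Cy^2}$. Suppose that the $G_i$ separate real points, and that some $G_i(p)$ has no limit as $p\to+\infty$. Suppose also that each $p$ in an interval has a real $l(p)$ with $H_i(l(p))=G_i(p)$ for all $i$. Then there are real $\alpha_0$ and $\alpha_1\ne0$ with $H_i(\alpha_0+\alpha_1w)=G_i(w)$ for all $i$ and $w$.*

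*Proof.* **A local correspondence.** Fix $k$ with $G_k$ nonconstant. Then $H_k$ is nonconstant too. For all but countably many $p$ in the interval, $G_k'(p)\ne0$ and $G_k(p)$ is not a critical value of $H_k$. The remaining pairs $(p,l(p))$ form an uncountable set, which has a non-isolated point $(p_0,l_0)$.

Near this point the pairs lie on the graph of the local biholomorphism $\phi=H_k^{-1}\circ G_k$. The identity theorem gives $G_i=H_i\circ\phi$ near $p_0$, for all $i$.

**A common factorization.** A polynomial in the $G_i$ now vanishes identically if and only if the same polynomial in the $H_i$ does. The pairs $(G_i,H_i)$ therefore generate, over $\mathbb C$, a field $\mathbb F$ of meromorphic functions on two disjoint copies of $\mathbb C$. Identify two points if every $f\in\mathbb F$ has the same value at both, allowing the value $\infty$. Call the quotient $X$. Following the idea of [20], we check that it is a Riemann surface.

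At a point $\zeta$, choose $t\in\mathbb F$ with a zero of least positive order $e$. The order at $\zeta$ of every nonzero element of $\mathbb F$ is then a multiple of $e$. Subtracting leading terms repeatedly expands each $f\in\mathbb F$ as a formal Laurent series in $t$. Its coefficients are values at $\zeta$ of elements of $\mathbb F$.

Choose a coordinate disc about $\zeta$ on which $t=v^e$. The Laurent series of $f$ in $v$ contains only powers of $v^e$. So $f$ is a meromorphic function of $t$ on this disc, which does not depend on $f$.

At any point identified with $\zeta$, the same $t$ has least positive order, since this property means that $f/t$ is finite whenever $f$ vanishes. The expansions there are also the same. Near two identified points, points are therefore identified exactly when their values of $t$ agree. Hence the quotient map is open, and the functions $t$ give holomorphic charts. The surface $X$ is Hausdorff because $\mathbb F$ separates its points. It is connected because $p_0$ is identified with $l_0$.

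The surface $X$ carries a nonconstant holomorphic function and receives a nonconstant holomorphic map from $\mathbb C$. By uniformization and Liouville's theorem, its universal cover is $\mathbb C$. Lifting the two quotient maps gives
$$G_i=\Theta_i\circ A,\qquad H_i=\Theta_i\circ B,$$
where $\Theta_i$, $A$ and $B$ are entire, $A$ and $B$ are nonconstant, and $A(p_0)=B(l_0)=0$.

Complex conjugation descends to $X$ and lifts to an antiholomorphic involution of the cover that fixes $0$. After a rotation, this lift is ordinary conjugation. By uniqueness of lifts, $A$ and $B$ are then real on $\mathbb R$.

**The factors are affine.** By the Phragmén–Lindelöf principle, a nonconstant entire function has order at least $1/2$ if it is bounded on a half-line, and at least $1$ if it is bounded on a line. Pólya's theorem [21] states that if $f$ and $g$ are entire, $f$ has positive order and $f\circ g$ has finite order, then $g$ is a polynomial.

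Fix $i$ such that $G_i$ has no limit at $+\infty$, and write $\Theta=\Theta_i$. Since the functions $G_{i'}$, $i'\in I$, separate real points, $A$ is strictly monotone on $\mathbb R$. Its limit at $+\infty$ must be infinite, for otherwise $G_i$ would converge. So $\Theta$ is bounded on a half-line and has positive order. Both $G_i$ and $H_i$ have order at most $2$, so $A$ and $B$ are polynomials.

A monotone polynomial has odd degree and maps $\mathbb R$ onto $\mathbb R$. Hence $|\Theta|\le1$ on $\mathbb R$, and $\Theta$ has order at least $1$. Composition with a polynomial multiplies the order by its degree. Therefore $\deg A=1$ and $\deg B\le2$.

Suppose that $\deg B=2$. After real affine changes of variables, $|\Theta(w^2)|\le e^{C'y^2}$, that is,
$$|\Theta(\zeta)|\le\exp\big(C'(|\zeta|-\operatorname{Re}\zeta)/2\big).$$
For $\tau>0$, the function $\Theta(\zeta)e^{i\tau\zeta}$ has exponential type. Its modulus is at most $1$ on $\mathbb R$ and on a ray of sufficiently small positive argument. This ray splits the upper half-plane into two sectors of opening less than $\pi$, so Phragmén–Lindelöf gives the bound $1$ on both. Letting $\tau\downarrow0$ and reflecting shows that $\Theta$ is bounded on $\mathbb C$, a contradiction.

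Thus $A$ and $B$ are affine, and $B^{-1}\circ A$ is the required map. $\square$

*Proof of Theorem 4.* (i) Apply Lemma 2 to $G_E(w)=P_w(E)$ and $H_E(w)=Q_w(E)$, indexed by all events $E$. Its hypotheses follow from (7), (A1) and (A2).

(ii) Suppose that the claim fails. Then there are models $Q^k$ and features $l_j^k$, with $J_k\to\infty$ and in-domain errors tending to zero, for which no affine map satisfies both conclusions. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. For each sequence of events $\mathbf E=(E_k)$, put
$$G_{\mathbf E}(w)=\lim_{\mathcal U}P_w(E_k),\qquad H_{\mathbf E}(w)=\lim_{\mathcal U}Q^k_w(E_k).$$
By (7) and Montel's theorem, these limits are locally uniform and satisfy the growth bound of Lemma 2. Constant sequences of events supply the separation and non-convergence hypotheses.

For $p\in[-a,a]$, choose training values converging to $p$, and let $l(p)$ be the $\mathcal U$-limit of their features. Then $H_{\mathbf E}(l(p))=G_{\mathbf E}(p)$ for all $\mathbf E$. Lemma 2 gives an invertible real affine map $\alpha$ with
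$$H_{\mathbf E}\circ\alpha=G_{\mathbf E}\qquad\text{for all }\mathbf E. \tag{16}$$

With this $\alpha$, one of the two conclusions fails on a set of indices belonging to $\mathcal U$. If it is the first, the offending training values and features have limits $p^*$ and $l^*$ with $|l^*-\alpha(p^*)|\ge\eta$. Yet
$$G_{\mathbf E}(\alpha^{-1}(l^*))=H_{\mathbf E}(l^*)=G_{\mathbf E}(p^*)$$
for all $\mathbf E$, which contradicts (A1). If it is the second, choose offending parameters in $[-r,r]$ and offending events $E_k$. Their limit $p^*$ satisfies $|H_{\mathbf E}(\alpha(p^*))-G_{\mathbf E}(p^*)|\ge\eta$, which contradicts (16). $\square$
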